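\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bc}{\mathbf c}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\Q}{\mathsf Q}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title{Progressive Generative Communication on High-Dimensional Spheres:
A Fourth-Root Law with Its Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
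\maketitle

\begin{abstract}
A progressive generative code is a single stream whose prefixes serve receivers
of increasing fidelity, each sampling from the exact conditional distribution of
the source. We ask how much rate such a stream must lose relative to the
generative rate-distortion-perception (GRDP) function, which describes codes built
for one distortion radius. We answer this to leading order for the uniform source
on the $d$-dimensional sphere as $d\to\infty$. The geodesic radii range over a
fixed compact interval in $(0,\pi/2)$, and the failure probability satisfies
$\epsilon\le1/d$ and $\ln(1/\epsilon)=o(d^{1/3})$. With arbitrarily long blocks
and no common randomness, the smallest worst-case loss is
$(\kappa+o(1))(2d\ln(1/\epsilon))^{1/4}$ nats per symbol. The constant $\kappa$ is
given by a variational formula in the logarithmic width of the interval, and it
tends to $\frac1\pi\int_0^1\sqrt{(x-1-\ln x)/x}\,dx\approx0.59$ as the width
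grows. The exponent is a consequence of random generation: decoders that return a
point estimate lose at least a constant times $d^{1/3}$ relative to their own
single-radius optimum. We also obtain the GRDP function in this regime to within
$O(\ln(1/\epsilon))$, and a single-letter characterization of progressive
generation on every compact connected Riemannian manifold.
\end{abstract}

\section{Introduction}
In generative communication, the receiver draws its output from a conditional
source model selected by the message. Compressors based on diffusion models work
in this way, and they are naturally progressive: the transmission may be stopped
at any stage, and the receiver then generates a sample from what it has
\cite{Ho,Theis}. One stream can therefore serve links of many different capacities.

The basic limit on this flexibility is \textbf{how much rate is lost when one
stream must control generation at every distortion radius, compared with a
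separate optimal code for each radius}. Since sources of interest have large
intrinsic dimension, the dependence of this loss on dimension is of particular
importance.

Rate-distortion-perception theory \cite{Blau}, in its conditional form
\cite{Saleh}, supplies the single-radius benchmark. Wu \emph{et al.} \cite{Wu}
developed it for sources on Riemannian manifolds, with a geodesic radius $r$ and a
failure probability $\epsilon$. They proved a coding theorem for the resulting
generative rate-distortion-perception (GRDP) function $R(r,\epsilon)$ and evaluated
its limit as $\epsilon\downarrow0$ on the sphere $\mathbb S^d$. Their formula shows
that $d$ further bits per symbol suffice to halve the radius. This compares two
unrelated codes, and it does not say whether a description that has already been
sent can be extended at that cost. For a single-layer tradeoff for spherical
sources with limited common randomness, see \cite{Spherical}.

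Extending a description is the subject of successive refinement
\cite{Equitz,Rimoldi}. Under mean squared error, Gaussian sources can be refined
without loss, and every source loses at most half a bit per dimension
\cite{Lastras}. Refinement under marginal perception constraints is treated in
\cite{Zhang}. For Gaussian vectors of length $d$, a fixed number of layers causes
no loss at order $\sqrt d$ \cite{NIW,ZTM}, and a growing number of layers can be
supported with loss $o(d)$ \cite{NW}. These results do not determine the loss under
the criteria of \cite{Wu}. Doing so raises two difficulties.

First, reliability is a property of two independent draws from the posterior,
namely the source and the generated sample. The constraint is quadratic and
nonconvex in the posterior, and it concerns a rare event. A sharp converse has to
bound the probability of this event with vanishing relative error, for posteriors
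of arbitrary shape.

Second, the layers interact. A constraint met at a coarse radius distorts the
posterior at finer radii, and later layers can repair this distortion only
gradually. The exact loss depends on the best way both to create the distortion and
to remove it.

We resolve both points on the sphere. The outcome can be explained as follows. The
squared distance from the source to the posterior mean, normalized to be about $d$,
moves like a Brownian motion as the description is refined. Holding it in a window
of width $w$ costs about $d/w^2$ nats. Letting it fluctuate by $w$ costs about
$w^2\sqrt{\ln(1/\epsilon)/d}$ nats. This second cost is quadratic in $w$ because
the receiver's own randomness smooths the distortion threshold. The two costs
balance at $(d\ln(1/\epsilon))^{1/4}$.

Our contributions are the following. All but the first concern the uniform source
on $\mathbb S^d$ with $d\to\infty$, a fixed compact interval of radii in
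$(0,\pi/2)$, $\epsilon\le1/d$ and $\ln(1/\epsilon)=o(d^{1/3})$.
\begin{itemize}
\item Theorem~\ref{thm:coding} gives the rate region of progressive generation on
a compact connected manifold in single-letter form.
\item Theorem~\ref{thm:single} determines $R(r,\epsilon)$ to within
$O(\ln(1/\epsilon))$. It follows from a stability inequality,
Proposition~\ref{prop:one}, that holds for every reliable representation.
\item Theorems~\ref{thm:lower} and~\ref{thm:upper} bound the progressive loss from
below and above, and Theorem~\ref{thm:main} shows that the bounds agree. The loss
is $(\kappa+o(1))(2d\ln(1/\epsilon))^{1/4}$, with $\kappa$ given by
\eqref{eq:kappa}.
\item Corollary~\ref{cor:range} evaluates $\kappa$ for wide and narrow intervals.
Corollary~\ref{cor:point} shows that point decoders have a progressive loss of
larger order.
\end{itemize}

Section II sets up the model. Section III contains the main results, Section IV
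treats special cases, and Section V concludes. The longer proofs are in the
appendices.

\section{Problem Statement}
\subsection{Geometric Source Model}
Let $(\mathcal M,g)$ be a compact connected Riemannian manifold with geodesic
distance $d_g$. The source is memoryless, and its law $P_{\X}$ has a density with
respect to the Riemannian volume. Rates are in nats.

After Theorem~\ref{thm:coding}, $\mathcal M$ is the unit sphere
$\mathbb S^d\subset\mathbb R^n$, where $n=d+1$, and $P_{\X}$ is uniform. We write
$\Q$ for the standard Gaussian tail function and $\gamma$ for the standard Gaussian
law on $\mathbb R^n$. The number $x$ clipped to $[-A,A]$ is denoted by $[x]_A$.

\subsection{Progressive Generative Communications Model and Problem Definition}
Fix radii $\mathbf r=(r_1,\dots,r_m)$ with $r_1>\dots>r_m>0$, and let
$0<\epsilon<1$. A stochastic encoder maps a block $\X^N$ to messages
$E_1,\dots,E_m$. Each lies in a prefix code that may depend on the earlier
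messages, and $\ell(E_j)$ is its length in nats. Receiver $j$ observes
$E^j=(E_1,\dots,E_j)$ and generates $\hat\X_j^N$ using private randomness.

\begin{definition}\label{def:op}
The operational region $\mathcal R_{\mathrm C}(\mathbf r,\epsilon)$ consists of the
cumulative rates $(R_1,\dots,R_m)$ for which some sequence of codes satisfies, for
every $j$,
\begin{align}
&\limsup_{N\to\infty}\frac1N\sum_{i\le j}\E[\ell(E_i)]\le R_j,\\
&\limsup_{N\to\infty}\frac1N\sum_{i=1}^N
 \Pr\{d_g(\X_i,\hat\X_{j,i})\ge r_j\}\le\epsilon,\\
&P_{\hat\X_j^N|E^j}=P_{\X^N|E^j}\quad\text{a.s.}\label{eq:perc}
\end{align}
\end{definition}

A representation $U$ of $\X$ is called \emph{$(r,\epsilon)$-reliable} if
$\Pr\{d_g(\X,\X')\ge r\}\le\epsilon$, where $\X$ and $\X'$ are conditionally
independent and identically distributed (i.i.d.) given $U$. Primes denote such
copies throughout. The GRDP function $R(r,\epsilon)$ of \cite{Wu} is the infimum of
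$I(\X;U)$ over these $U$.

\begin{definition}
The informational region $\mathcal R(\mathbf r,\epsilon)$ is the closure of the set
of $(R_1,\dots,R_m)$ for which there are $U_1,\dots,U_m$ such that, for every $j$,
$U^j$ is $(r_j,\epsilon)$-reliable and $I(\X;U^j)\le R_j$.
\end{definition}

\begin{definition}
The \emph{progressive loss} of an interval $\mathcal I$ of radii is
\begin{align}
\Delta(\mathcal I,\epsilon):=\sup_{\mathbf r}\
\inf_{(R_j)\in\mathcal R_{\mathrm C}(\mathbf r,\epsilon)}\
\max_j\,\bigl[R_j-R(r_j,\epsilon)\bigr],
\end{align}
where the supremum is over all finite lists of radii in $\mathcal I$.
\end{definition}

\section{Main Results}
We first reduce the problem to a single source symbol. We then study one layer,
bound the loss of many layers from both sides, and match the bounds.

\begin{theorem}\label{thm:coding}
On every compact connected Riemannian manifold, and for $0<\epsilon<1$,
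$\mathcal R_{\mathrm C}(\mathbf r,\epsilon)=\mathcal R(\mathbf r,\epsilon)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:coding}. The case $m=1$ is \cite[Theorem~1]{Wu}. For several
layers, we show that a superposition code of nearly minimal rate automatically has
nearly the intended posteriors.
\end{proof}

The rest of this section uses the following regime.

\begin{assumption}\label{ass}
The source is uniform on $\mathbb S^d$ and $d\to\infty$. The interval
$\mathcal I=[r_-,r_+]$ is fixed, with $0<r_-<r_+<\pi/2$. The failure probability
$\epsilon=\epsilon_d$ satisfies $\epsilon\le1/d$ and $\ln(1/\epsilon)=o(d^{1/3})$.
\end{assumption}

Constants $c,C$ may depend on $\mathcal I$ and on parameters declared fixed, but not
on $d$. Put
\begin{align}
u:=\ln\frac1\epsilon,\qquad z:=\Q^{-1}(\epsilon),\qquad
\Lambda:=(z^2n)^{1/4},\qquad T:=\ln\frac{1-\cos r_+}{1-\cos r_-}.
\end{align}
Then $z^2\sim2u$, $\ln d\le u=o(\Lambda)$ and $\Lambda=o(n^{1/3})$. Define also
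\begin{align}
v_r:=\frac{1-\cos r}{1+z/\sqrt n},\qquad R_0(r):=-\frac n2\ln v_r .
\end{align}

To compare posteriors with Gaussian laws, we multiply $\X$ by an independent length
and obtain a vector $\Z$ that is uniform on the shell $\{n-1\le|\Z|^2\le n\}$. By
Stirling's formula, $h(\Z)=\frac n2\ln(2\pi e)+O(\ln n)$. For a representation $U$
and a variance $v$, define
\begin{align}\label{eq:DWV}
\bc:=\E[\Z|U],\quad \Y:=\frac{\Z-\bc}{\sqrt v},\quad
D:=\E\,\KL(P_{\Y|U}\|\gamma),\quad W:=|\Y|^2-n,\quad
V:=W\sqrt{\frac{\Lambda}{4n}}.
\end{align}
Expanding the relative entropy gives
\begin{align}\label{eq:identity}
I(\X;U)=-\frac n2\ln v+D-\frac12\E W+O(\ln n).
\end{align}
The next proposition shows that excess rate pays for both the non-Gaussianity $D$
and the radial fluctuation $V$.

\begin{proposition}\label{prop:one}
Under Assumption~\ref{ass}, fix $\eta\in(0,1)$ and $A>0$. For all large $d$, all
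$r\in\mathcal I$ and every $(r,\epsilon)$-reliable $U$, the quantities
\eqref{eq:DWV} with $v=v_r$ satisfy
\begin{align}
I(\X;U)-R_0(r)\ge(1-\eta)\Bigl(D+\frac\Lambda2\,\E[V]_A^2\Bigr)-C_\eta u .
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:one}. We transport the posterior to a sphere, summarize the
displacement by a label of $O(u)$ nats, and apply spherical rearrangement
conditionally on the labels.
\end{proof}

Related estimates for inner products of independent high-entropy vectors appear in
communication complexity \cite{KR,CR}. Here we need a bound in the far tail that is
linear in $D$ and has sharp coefficients.

\begin{theorem}\label{thm:single}
Under Assumption~\ref{ass}, uniformly for $r\in\mathcal I$,
\begin{align}
R(r,\epsilon)=R_0(r)+O(u)
=\frac d2\ln\frac1{1-\cos r}+\frac{\sqrt d}2\,\Q^{-1}(\epsilon)
+O\Bigl(\ln\frac1\epsilon\Bigr).
\end{align}
\end{theorem}
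\begin{proof}
Proposition~\ref{prop:one} gives the lower bound. The upper bound is proved at the
start of Appendix~\ref{app:upper}.
\end{proof}

We now turn to many layers.

\begin{definition}[Refinement Constant]
For a continuous probability density $\nu$ on $[0,T]$, let
\begin{align}\label{eq:kappa}
\mathcal K_T(\nu):=\frac1\pi\int_0^T\!\!\int_0^1
\Bigl(\nu(t)\int_t^T\nu(s)\bigl(x^{-1}-e^{s-t}\bigr)_+ds\Bigr)^{1/2}dx\,dt,
\qquad \kappa(T):=\sup_\nu\mathcal K_T(\nu).
\end{align}
\end{definition}

We use the convex nonincreasing function $\varphi$ that equals $x-1-\ln x$ for
$0<x\le1$ and vanishes for $x\ge1$. In terms of it,
\begin{align}\label{eq:Kmin}
\mathcal K_T(\nu)=\frac1{2\pi}\int_0^T\!\!\int_0^\infty\inf_{0<x\le1}
\Bigl[\frac{\nu(t)x}{\omega^2}+\int_t^T\nu(s)\varphi(xe^{s-t})\,ds\Bigr]
d\omega\,dt .
\end{align}
To see this, let $b(x)$ be the inner integral in \eqref{eq:kappa}. It is
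nonincreasing, and the bracket in \eqref{eq:Kmin} equals
$\nu(t)x/\omega^2+\int_x^1b$. The infimum is therefore
$\int_0^1\min\{\nu(t)/\omega^2,b(x)\}\,dx$, and
$\int_0^\infty\min\{\nu/\omega^2,b\}\,d\omega=2\sqrt{\nu b}$.

The two penalties in Proposition~\ref{prop:one} cannot both remain small along a
refinement. The next statement makes this precise and involves no reliability
constraint.

\begin{proposition}\label{prop:many}
Fix $T>0$ and $\kappa'<\kappa(T)$. Let $A\to\infty$ and $\Lambda\to\infty$ be any
sequences indexed by $n$ with $\Lambda=o(n^{1/3})$. There is $\delta>0$ such that
the following holds for all large $n$. Let $\Z$ be any square-integrable vector in
$\mathbb R^n$, let $U^j$ be nested representations, and let
$v_j=v_0e^{-j\delta/\Lambda}$, for $0\le j\le T\Lambda/\delta$. Define $D_j$ and
$V_j$ from $(U^j,v_j)$ by \eqref{eq:DWV}. Then
\begin{align}
\max_j\Bigl(D_j+\frac\Lambda2\,\E[V_j]_A^2\Bigr)\ge\kappa'\Lambda .
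\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:many}. Up to known shifts and small errors, the increments of
$V_j$ are coordinates of the source along orthogonal directions. If $V_j$ stays
bounded, their low-frequency combinations have small variance, which contributes to
the later $D_j$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Under Assumption~\ref{ass},
$\liminf_{d\to\infty}\Delta(\mathcal I,\epsilon)/\Lambda\ge\kappa(T)$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:one} remains true, with remainder $o(\Lambda)$, if
$\eta\to0$ and $A\to\infty$ slowly enough. Given $\kappa'<\kappa(T)$, take $\delta$
from Proposition~\ref{prop:many} and choose radii $r_j\in\mathcal I$ with
$v_{r_j}=v_{r_+}e^{-j\delta/\Lambda}$. Any nested reliable representations then have
$\max_j[I(\X;U^j)-R_0(r_j)]\ge(\kappa'-o(1))\Lambda$. Now apply
Theorems~\ref{thm:coding} and~\ref{thm:single}.
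\end{proof}

The matching codes are described by the spectrum that they give to the increments
of $V$.

\begin{definition}[Admissible Spectra]
Let $\mathcal S_T$ be the class of functions $S:[0,T]\times(0,\infty)\to(0,1]$ such
that $S(t,\omega)/\omega^2$ extends to a positive continuous function on
$[0,T]\times[0,\infty)$, and $S(\cdot,\omega)\equiv1$ for all large $\omega$. The
\emph{loss profile} of $S$ is
\begin{align}\label{eq:profile}
L_S(t):=\frac1{2\pi}\int_0^\infty\Bigl[\frac{S(t,\omega)}{\omega^2}
+\int_0^t\varphi\bigl(S(s,\omega)e^{t-s}\bigr)\,ds\Bigr]d\omega .
\end{align}
\end{definition}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumption~\ref{ass}, every $S\in\mathcal S_T$ satisfies
$\limsup_{d\to\infty}\Delta(\mathcal I,\epsilon)/\Lambda\le\max_tL_S(t)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}. The encoder reveals orthonormal directions one after
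another. It chooses them so that the coordinates of the source along them form a
Gaussian sequence with spectrum $S$. Earlier coordinates are refined by reverse
water-filling, as in the classical coding of the Wiener process \cite{Berger}.
\end{proof}

\begin{proposition}\label{prop:dual}
For every $T>0$, $\inf_{S\in\mathcal S_T}\max_tL_S(t)=\kappa(T)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} and Proposition~\ref{prop:dual} give
the main result.

\begin{theorem}[Fourth-Root Law]\label{thm:main}
Under Assumption~\ref{ass},
\begin{align}
\Delta(\mathcal I,\epsilon)=\bigl(\kappa(T)+o(1)\bigr)
\Bigl(2d\ln\frac1\epsilon\Bigr)^{1/4}.
\end{align}
\end{theorem}

\begin{remark}
The block length tends to infinity before $d$ does, so coding more symbols together
cannot remove this loss. Since $\kappa(T)>0$, the spherical source is not
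successively refinable on any fixed interval in this regime once $d$ is large. The
loss is nevertheless of smaller order than the reliability term
$\frac12\sqrt d\,\Q^{-1}(\epsilon)$ in Theorem~\ref{thm:single}.
\end{remark}

\section{Special Cases}
\subsection{Wide and Narrow Intervals of Radii}
\begin{corollary}\label{cor:range}
Let
\begin{align}
\kappa_\infty:=\frac1\pi\int_0^1\sqrt{\frac{x-1-\ln x}{x}}\,dx\approx0.59 .
\end{align}
Then $e^{-T/2}\sqrt{T/8}\le\kappa(T)\le\min\{\sqrt{T/8},\kappa_\infty\}$, and
$\kappa(T)\to\kappa_\infty$ as $T\to\infty$.
\end{corollary}
\begin{proof}
The kernel $(x^{-1}-e^s)_+$ has integral $\varphi(x)/x$ over $s\ge0$. The
Cauchy--Schwarz inequality in $t$ therefore gives
$\mathcal K_T(\nu)\le\kappa_\infty$. For uniform $\nu$, dominated convergence gives
$\mathcal K_T(\nu)\to\kappa_\infty$.

For $0\le s\le T$, the kernel lies between $(x^{-1}-e^T)_+$ and $x^{-1}-1$. The
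square roots of these functions integrate over $(0,1)$ to $\frac\pi2e^{-T/2}$ and
$\frac\pi2$. Let $F(t)=\int_t^T\nu$. Then
$\int\sqrt{\nu F}\le(T\int\nu F)^{1/2}=\sqrt{T/2}$, and equality is approached by
continuous densities approximating the one with $F(t)=\sqrt{1-t/T}$.
\end{proof}

Thus, for any fixed number of halvings of the radius, one stream stays within
$(\kappa_\infty+o(1))(2d\ln(1/\epsilon))^{1/4}$ nats of the GRDP function. The
constant does not grow with the number of halvings.

\subsection{Point Decoders}
For comparison, drop \eqref{eq:perc} and require $\hat\X_j^N$ to be a function of
$E^j$ with entries in $\mathbb S^d$. Let $R^{\mathrm{pt}}(r,\epsilon)$ be the optimal
single-radius rate, and let $\Delta^{\mathrm{pt}}$ be the progressive loss relative
to it.

\begin{corollary}\label{cor:point}
Under Assumption~\ref{ass},
$\liminf_{d\to\infty}\Delta^{\mathrm{pt}}(\mathcal I,\epsilon)/d^{1/3}>0$.
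Consequently $\Delta/\Delta^{\mathrm{pt}}\to0$.
\end{corollary}
\begin{proof}
Covering by random caps gives
$R^{\mathrm{pt}}(r,\epsilon)\le-n\ln\sin r+O(\ln n)$. Put
$L=\Delta^{\mathrm{pt}}+\ln n$. For any list of radii, the converse argument in
Appendix~\ref{app:coding} yields nested representations with the following
properties. At radius $r$, with $v=\sin^2r$, the representation $U$ has
$I(\X;U)\le-\frac n2\ln v+CL$, and it determines a point $\hat\X$ with
$\Pr\{d_g(\X,\hat\X)\ge r\}\le2\epsilon$.

Let $\mathbf b=(\bc-\sqrt n\cos r\,\hat\X)/\sqrt v$ and
$\hat W=|\Y+\mathbf b|^2-n$. We have $\hat W\le C$ when $d_g(\X,\hat\X)<r$, and
$\hat W\le Cn$ always, so $\E\hat W_+\le C$. Since
$\E\hat W=\E W+\E|\mathbf b|^2$, \eqref{eq:identity} gives
$D+\E|\mathbf b|^2+\E|\hat W|\le CL$. By \eqref{eq:proj} below and Cauchy--Schwarz,
$\E|\ip{\Y}{\mathbf b}|\le CL$. Hence $\E|W|\le CL$.

Suppose $L=o(n^{1/3})$ along a subsequence. In Proposition~\ref{prop:many}, choose
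$\Lambda$ with $L=o(\Lambda)$ and $\Lambda=o(n^{1/3})$, and take the width to be
$2\ln(\sin r_+/\sin r_-)$. Then $D_j=o(\Lambda)$ and $\E|V_j|\to0$ uniformly in $j$.
If $A\to\infty$ slowly, also $\E[V_j]_A^2\le A\,\E|V_j|\to0$. This contradicts the
proposition.
\end{proof}

\section{Conclusion}
For the uniform source on a high-dimensional sphere, under Assumption~\ref{ass}, we
have found the leading term of the rate that progressive generation must lose. It
grows as the fourth root of $d\ln(1/\epsilon)$, its constant solves a spectral
variational problem, and it is of smaller order than the corresponding loss of point
decoders. The results do not cover a failure probability that stays fixed as $d$
grows, and only the coding theorem is proved for other manifolds. The codes are
shown to exist, with no claim about their complexity.

\appendices
\section{Proof of Theorem~\ref{thm:coding}}\label{app:coding}
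\textbf{Achievability.}
Take nested reliable representations with finite mutual informations. Replace each
$U_j$ by a fine finite quantization. Then replace the channel $P_{U^m|\X}$ by its
average over each cell of a fine finite partition of $\mathcal M$, and let $K$ be
the cell containing $\X$. Neither operation increases $I(\X;U^j)$. By martingale
convergence, they change the posteriors by arbitrarily little in expected total
variation. The functional $\mu\mapsto(\mu\otimes\mu)\{d_g\ge r\}$ is Lipschitz in
total variation, so the failure probabilities also change by arbitrarily little.

Fix $\eta>0$. Successive use of the covering lemma \cite{Rimoldi,EK} gives, for
large $N$, a superposition code for $K^N$ with cumulative rates at most
$I(K;U^j)+\eta$ and with the following property. If $J$ is a uniform time index and
$U_J^j$ denotes the $J$th letters of the first $j$ codewords, then the law of
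$(K_J,U_J^m)$ is within $\eta$ of $P_{KU^m}$. The source is memoryless, so
$I(K_J;E^j,J)\le H(E^j)/N$. Since $(E^j,J)$ determines $U_J^j$,
\begin{align}
I(K_J;E^j,J\mid U_J^j)\le I(K;U^j)+\eta-I(K_J;U_J^j),
\end{align}
and the right side tends to zero with $\eta$. By Pinsker's inequality, the
posterior of $K_J$ given $(E^j,J)$ approaches $P_{K|U^j}(\cdot|U_J^j)$ in expected
total variation. Within each cell, the posterior of $\X_J$ is the restricted source
law. Let receiver $j$ sample from $P_{\X^N|E^j}$. Then \eqref{eq:perc} holds exactly,
and the average failure probability approaches that of $U^j$. A diagonal choice of
the approximations gives $\mathcal R\subseteq\mathcal R_{\mathrm C}$.

\textbf{Converse.}
Given a code, take $\X=\X_J$, $U_1=(E_1,J)$, and $U_j=E_j$ for $j>1$. Then
$I(\X;U^j)\le H(E^j)/N\le R_j+o(1)$. By \eqref{eq:perc}, $U^j$ is
$(r_j,\epsilon+o(1))$-reliable. To restore the level $\epsilon$, time-share with
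probability $o(1)$ with the cell index of a fixed finite partition whose cells have
diameter less than $r_m$. This adds $o(1)$ to the rates.

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
We first collect the standard facts used here and below. The entropy inequality is
\begin{align}\label{eq:DV}
\E_\mu f\le\KL(\mu\|\mu_0)+\ln\E_{\mu_0}e^f .
\end{align}
Apply it with $\mu_0=\gamma$, and with $f=|\Pi\Y|^2/4$ or $f$ a multiple of $|W|$.
For every orthogonal projection $\Pi$ of rank at most $k$ that is determined by $U$,
this gives
\begin{align}\label{eq:proj}
\E|\Pi\Y|^2\le4D+2k,\qquad \E|W|\le C\bigl(\sqrt{n(D+1)}+D\bigr).
\end{align}

Let $\Theta_m$ be one coordinate of a uniform unit vector in $\mathbb R^m$. The even
moments of $\sqrt m\,\Theta_m$ are at most those of a standard Gaussian variable.
It is therefore sub-Gaussian with variance proxy $1$, and
$\E e^{m\Theta_m^2/4}\le\sqrt2$. The density of $\Theta_m$ is
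$\sqrt{m/2\pi}\,(1+O(1/m))(1-s^2)^{(m-3)/2}$. Hence, for all real $s$ and large $m$
and $d$,
\begin{align}
\Pr\{\Theta_m\ge s\}&\le(1+C/m)\,\Q(s\sqrt{m-3}),\label{eq:tailup}\\
\Pr\{\sqrt n\,\Theta_d\ge s\}&\ge(1-Cz^4/n)\,\Q(s)-\epsilon^3.\label{eq:taillow}
\end{align}
For \eqref{eq:taillow}, compare the densities on $[-4z,4z]$ and use
$2\Q(4z)\le\epsilon^3$. We put $\beta:=-\Q'(z)/\Q(z)$, so that $\beta\sim z$.

We also use two published inequalities.
\begin{itemize}
\item \emph{Talagrand's inequality} \cite{Talagrand}: any law $\mu$ on
$\mathbb R^n$ can be coupled with $\gamma$ at mean squared distance at most
$2\KL(\mu\|\gamma)$.
\item \emph{The Baernstein--Taylor inequality} \cite{BT}: for densities $f_1,f_2$ on
a sphere and a bounded nondecreasing function $k$, the integral
$\iint f_1(x)f_2(y)k(\ip xy)\,dx\,dy$ does not decrease when $f_1$ and $f_2$ are
replaced by their symmetric decreasing rearrangements about a common pole.
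\end{itemize}

We may assume that $I(\X;U)<\infty$. In Steps A to C we fix a value of $U$. There,
$D$ is the relative entropy of that posterior, and $F$ is its failure probability.
Note that $\E\Y=0$ and $|\Y|\le C\sqrt n$. Since
$|\Z-\Z'|^2\le1+2n(1-\cos d_g(\X,\X'))$,
\begin{align}\label{eq:Fdef}
F\ge\Pr\{|\Y-\Y'|^2-2n\ge2z\sqrt n+1/v_r\}.
\end{align}

\textbf{Step A: Transport the posterior to a sphere.}
Projecting a standard Gaussian vector to the sphere of radius $\sqrt n$ moves it by
mean squared distance at most $2$. By Talagrand's inequality, we can therefore write
$\Y=\bG+\bh$, where $\bG$ is uniform on that sphere and
\begin{align}
\E\bh=0,\qquad\E|\bh|^2\le4D+4,\qquad|\bh|\le C\sqrt n .
\end{align}
For an independent copy,
\begin{align}
|\Y-\Y'|^2-2n=-2\ip{\bG}{\bG'}+W+W'-2\ip{\bh}{\bh'}
-2\ip{\bh}{\bG'}-2\ip{\bG}{\bh'}.
\end{align}

\textbf{Step B: Replace the displacement by a short label.}
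We use the random-hyperplane sketch \cite{Charikar}. Draw
$m=\lceil20u/\eta^2\rceil$ independent standard Gaussian vectors $\mathbf g_i$,
shared by the two copies. Let $k=\lceil|\bh|\rceil$, and define the label
\begin{align}
\sigma:=\bigl(\lfloor W\rfloor,\ k,\
(\operatorname{sign}\ip{\mathbf g_i}{\bh})_{i\le m}\bigr).
\end{align}
It takes at most $e^{C_\eta u}$ values. Let $P=kk'\cos(\pi q)$, where $q$ is the
fraction of signs on which $\sigma$ and $\sigma'$ disagree. Each pair of signs
disagrees with probability equal to the angle between $\bh$ and $\bh'$ divided by
$\pi$. By Hoeffding's inequality and the sub-Gaussian bound, outside an event of
probability $6e^{-4u}\le\epsilon^3$,
\begin{align}
|P-\ip{\bh}{\bh'}|\le\eta kk'+k+k',\qquad
|\ip{\bh}{\bG'}|\le k\sqrt{8u},\qquad|\ip{\bG}{\bh'}|\le k'\sqrt{8u}.
\end{align}
Outside that event, $|\Y-\Y'|^2-2n\ge-2\ip{\bG}{\bG'}+\hat\zeta$, where
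\begin{align}
\hat\zeta:=\lfloor W\rfloor+\lfloor W'\rfloor-2P-2\eta kk'-2(1+\sqrt{8u})(k+k')
\end{align}
is a function of the two labels alone.

Centering gives $\E\ip{\bh}{\bh'}=0$. Also $\E k^2\le C(D+1)$ and
$k\sqrt u\le\eta k^2+u/\eta$, and the exceptional event contributes
$O(n\epsilon^3)$ to expectations. Thus $\zeta=\hat\zeta$ satisfies
\begin{align}\label{eq:zeta}
\E\zeta\ge2\E W-C\eta D-C_\eta u,\qquad
\E|\zeta-W-W'|\le CD+C_\eta u,\qquad\zeta\le Cn,
\end{align}
with $C$ independent of $\eta$.

\textbf{Step C: Rearrange conditionally on the labels.}
Given $(\mathbf g_i)$, $\sigma$ and $\sigma'$, the vectors $\bG$ and $\bG'$ are
independent, and $\hat\zeta$ is a constant. Rearrange their conditional densities
about a common pole. By the Baernstein--Taylor inequality, this does not increase
the probability that $-\ip{\bG}{\bG'}$ reaches any given level.

Let $x$ and $x'$ be the polar coordinates of the rearranged vectors, drawn
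conditionally independently of everything else. Rearrangement preserves relative
entropy with respect to the uniform law, and the average of that relative entropy is
at most $H(\sigma)\le C_\eta u$. By \eqref{eq:DV}, $\E x^2\le C_\eta u$. The inner
product of the rearranged vectors is
$xx'-\sqrt{(n-x^2)(n-x'^2)}\,\Theta_d$, with $\Theta_d$ independent of the labels and
of $(x,x')$. Minus twice this quantity is at least $2n\Theta_d-3(x^2+x'^2)$.

Now let $\zeta:=\hat\zeta-3(x^2+x'^2)-1/v_r$. It still satisfies \eqref{eq:zeta}.
By \eqref{eq:Fdef} and \eqref{eq:taillow},
\begin{align}\label{eq:FQ}
F+2\epsilon^3\ge(1-Cz^4/n)\,\E\,\Q\Bigl(z-\frac{\zeta}{2\sqrt n}\Bigr).
\end{align}

\textbf{Step D: Use the convexity of the Gaussian tail.}
Average \eqref{eq:zeta} and \eqref{eq:FQ} over $U$, so that $F$ becomes at most
$\epsilon$. Put $K=2A\sqrt{n/\Lambda}$, and note that $zK/\sqrt n\to0$. For large $d$
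and every $y\le C\sqrt n$,
\begin{align}\label{eq:convex}
\frac{\Q(z-y)}\epsilon\ge1+\beta y+(1-\eta)\frac{z\beta}2\min\{y^2,K^2/n\}.
\end{align}
For $y\le z$, this holds because $\Q$ is convex on $[0,\infty)$ and
$\Q''(z-y)=(1+o(1))z\beta\epsilon$ for $|y|\le K/\sqrt n$. For $y>z$, the left side
is at least $d/2$ and the right side is $O(z\sqrt n)=o(d)$.

Insert \eqref{eq:convex} into \eqref{eq:FQ} and multiply by $\sqrt n/(2\beta)$.
Since $z^3=o(\sqrt n)$, we get
\begin{align}\label{eq:afterconvex}
\frac14\E\zeta+(1-\eta)\frac z{16\sqrt n}\,\E\min\{\zeta^2,4K^2\}\le o(1).
\end{align}
The function $\min\{\zeta^2,4K^2\}$ is $4K$-Lipschitz. By \eqref{eq:zeta}, replacing
$\zeta$ by $W+W'$ in the second term costs $o(D+u)$. Clipping is odd and
$1$-Lipschitz, and $W,W'$ are conditionally i.i.d., so
\begin{align}
\E\min\{(W+W')^2,4K^2\}\ge\E\bigl([W]_K+[W']_K\bigr)^2
\ge2\E[W]_K^2=\frac{8n}\Lambda\,\E[V]_A^2 .
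\end{align}
Using $\Lambda^2=z\sqrt n$ and \eqref{eq:zeta} in \eqref{eq:afterconvex}, we obtain
\begin{align}
\frac12\E W+(1-\eta)\frac\Lambda2\E[V]_A^2\le C\eta D+C_\eta u .
\end{align}
Substitution into \eqref{eq:identity} proves the proposition after rescaling $\eta$.

\section{Proof of Proposition~\ref{prop:many}}\label{app:many}
\textbf{Step A: Choose the parameters.}
Choose $\nu$ with $\mathcal K_T(\nu)>\kappa'$. The functions
$\varphi_a(x):=\max_{0\le\alpha\le a}[\ln(1+\alpha)-\alpha x]$ are Lipschitz on
$[0,\infty)$, vanish for $x\ge1$, and increase to $\varphi$ as $a\to\infty$. By
\eqref{eq:Kmin}, we can choose a large $H$, then a large integer $M$, and then a
large $a$, so that with $\omega_k=\pi k/H$,
\begin{align}\label{eq:disc}
\frac1{2H}\sum_{k=1}^M\int_0^T\min_{x\ge0}
\Bigl[\frac{\nu(t)x}{\omega_k^2}+\int_t^T\nu(s)\varphi_a(xe^{s-t})\,ds\Bigr]dt
>\kappa'.
\end{align}
Here we use that the infimum in \eqref{eq:Kmin} is monotone in $\omega$, and that
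minima over $[0,1]$ converge under increasing limits of continuous functions. These
parameters are now fixed. Set $\delta=H/(M+1)$, $\tau=\delta/\Lambda$ and
$t_j=j\tau$. By scaling, take $v_0=1$.

Suppose the conclusion fails along a subsequence. Then $D_j=O(\Lambda)$ and
$\E[V_j]_A^2=O(1)$. Hence $V_j$ is bounded in probability, and it equals $[V_j]_A$
with probability $1-o(1)$. All estimates below, including those in probability
($O_P$ and $o_P$), are uniform in the indices.

\textbf{Step B: Express the increments of $V$ as coordinates.}
Let $\ba_j=\bc_j-\bc_{j-1}$. Let $\Pi_j$ be the projection onto the span of
$\ba_1,\dots,\ba_{j-1}$, which is determined by $U^{j-1}$. The vectors
$\ba_j^\perp=\ba_j-\Pi_j\ba_j$ are mutually orthogonal. We have
\begin{align}\label{eq:pyth}
v_{j-1}(n+W_{j-1})-v_j(n+W_j)=|\ba_j|^2+2\ip{\Z-\bc_j}{\ba_j}.
\end{align}
Condition on $U^j$ and use \eqref{eq:proj}. This gives
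$|\ba_j|^2=n(v_{j-1}-v_j)+O_P(\sqrt{n\Lambda})$. Next,
$\Pi_j\ba_j=\E[\Pi_j(\Z-\bc_{j-1})|U^j]$, and $\Pi_j$ has rank $O(\Lambda)$. So
\eqref{eq:proj} also gives, for $m\ge j$,
\begin{align}
\E|\Pi_j\ba_j|^2=O(\Lambda),\qquad\E|\Pi_j(\Z-\bc_m)|^2=O(\Lambda).
\end{align}
Since $\Lambda^3=o(n)$, it follows that
\begin{align}\label{eq:orth}
|\ba_j^\perp|^2=(1+o_P(1))\,n\tau v_j,\qquad
\ip{\Z-\bc_m}{\Pi_j\ba_j}=O_P(\Lambda)=o_P(\sqrt{n\tau}).
\end{align}
Fix $m$, and put $y_j=\ip{\Z-\bc_m}{\ba_j^\perp}/(v_j\sqrt{n\tau})$ for $j\le m$.
Dividing \eqref{eq:pyth} by $2v_j\sqrt{n\tau}$ yields
\begin{align}\label{eq:xi}
\xi_j:=\frac{[V_{j-1}]_A-[V_j]_A}{\sqrt\delta}=y_j+b_j+o_P(1),
\end{align}
where $b_j$ is determined by $U^m$. The variable $\xi_j$ does not depend on $m$.

\textbf{Step C: Pass to frequencies.}
Split the indices into windows of $M+1$ consecutive values, discarding an incomplete
last window. Let $t_w$ be the first time in window $w$, and let $\xi^w\in\mathbb R^M$
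be the vector of increments inside it. The difference operator
$\mathbb R^{M+1}\to\mathbb R^M$ has singular values
$2\sin\frac{\pi k}{2(M+1)}\le\delta\omega_k$. Denote coordinates in its left singular
basis by hats, and put $S_{w,k}=\E(\hat\xi^w_k)^2$. Then
\begin{align}\label{eq:potential}
\delta\sum_{j\in w}\E[V_j]_A^2\ge\sum_{k=1}^M\frac{S_{w,k}}{\omega_k^2}.
\end{align}
We claim that
\begin{align}\label{eq:entropy}
D_m\ge\frac12\sum_{w\text{ ending by }m}\ \sum_{k=1}^M
\varphi_a\bigl(S_{w,k}e^{t_m-t_w}\bigr)-o(\Lambda).
\end{align}
For such a window, let $\alpha_k\in[0,a]$ attain the maximum that defines the $k$th
term. For a fixed $B>0$, define the bounded Lipschitz function
\begin{align}
q_w(x):=\min\Bigl\{B,\ e^{t_m-t_w}\sum_k\alpha_k\hat x_k^2\Bigr\}.
\end{align}
By \eqref{eq:xi},
$\E q_w(y^w+b^w)\le e^{t_m-t_w}\sum_k\alpha_kS_{w,k}+o(1)$.

Given $U^m$, let $\E_0$ denote expectation when $\Z$ has the reference law
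$\mathcal N(\bc_m,v_m\mathbf I)$. Under this law the $y_j$ are independent centered
Gaussian variables. By \eqref{eq:orth}, their variances in window $w$ are
$(1+o_P(1))e^{t_w-t_m}$. A shift can only decrease the Gaussian integral of
$e^{-q}$ when $q$ is a nonnegative quadratic form. Therefore
\begin{align}
\E_0e^{-q_w(y^w+b^w)/2}\le
\min\Bigl\{1,\ e^{-B/2}+\prod_k(1+\alpha_k)^{-1/2}+o_P(1)\Bigr\}.
\end{align}
Apply \eqref{eq:DV} given $U^m$, with $f=-\frac12\sum_wq_w(y^w+b^w)$, and average
over $U^m$. The windows are independent under the reference law. Each contributes at
least its term in \eqref{eq:entropy}, less $(1+a)^{M/2}e^{-B/2}+o(1)$. There are
$O(\Lambda)$ windows and $B$ is arbitrary, so \eqref{eq:entropy} follows.

\textbf{Step D: Average over the layers.}
Give layer $j$ the weight $\tau\nu(t_j)$. These weights sum to $1+o(1)$. By
\eqref{eq:potential}, \eqref{eq:entropy} and the continuity of $\nu$,
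\begin{align}
\sum_j\tau\nu(t_j)\Bigl(D_j+\frac\Lambda2\E[V_j]_A^2\Bigr)
\ge\frac12\sum_{w,k}\Bigl[\frac{\nu(t_w)S_{w,k}}{\omega_k^2}
+\int_{t_w}^T\nu(s)\varphi_a(S_{w,k}e^{s-t_w})\,ds\Bigr]-o(\Lambda).
\end{align}
Minimize each bracket over $S_{w,k}$. The times $t_w$ have spacing $H/\Lambda$, so
the result is $\Lambda$ times a Riemann sum for \eqref{eq:disc}. The maximum over $j$
thus exceeds $\kappa'\Lambda$ for large $n$, a contradiction.

\section{Proofs of the Upper Bounds in Theorems~\ref{thm:single}
and~\ref{thm:upper}}\label{app:upper}
\begin{lemma}[Frame Representations]\label{lem:frame}
Let $j=o(\sqrt n)$. Let $(x,\Xi)$ be a random pair with $x\in\mathbb R^j$ and
$\rho^2:=n-|x|^2>0$. Let $(\be_1,\dots,\be_j,\boldsymbol\theta)$ be an independent
uniform orthonormal frame, and put
$\sqrt n\,\X=\sum_ix_i\be_i+\rho\boldsymbol\theta$. Then $\X$ is uniform, and
$U=(\be_1,\dots,\be_j,\Xi)$ satisfies
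\begin{align}
I(\X;U)&=\frac j2\ln(2\pi)-h(x|\Xi)-\frac{n-j-2}2\,\E\ln\frac{\rho^2}n+o(1),
\label{eq:frameI}\\
n|\X-\X'|^2&=|x-x'|^2+\rho^2+\rho'^2+2\rho\rho'\,\Theta_{n-j},\label{eq:frameD}
\end{align}
where $\Theta_{n-j}$ is independent of $(x,x',\Xi)$.
\end{lemma}
\begin{proof}
Uniformity follows from rotation invariance. Given $U$ and $x$, the vector
$\boldsymbol\theta$ is uniform on the unit sphere of the orthogonal complement of
the $\be_i$. This gives \eqref{eq:frameD}. It also shows that $I(\X;U)$ is the
expected relative entropy of $P_{x|\Xi}$ with respect to the law of $j$ fixed
coordinates of $\sqrt n\,\X$. That law has density
$(2\pi)^{-j/2}e^{O(j^2/n)}(\rho^2/n)^{(n-j-2)/2}$.
\end{proof}

For Theorem~\ref{thm:single}, take $j=1$, $x_1>0$, and $\rho^2$ uniform on
$[nv_r-3,nv_r-2]$. By \eqref{eq:frameI}, $I(\X;U)=R_0(r)+O(\ln n)$. By
\eqref{eq:frameD}, $n|\X-\X'|^2\le1+2(nv_r-2)(1+\Theta_d)$. A failure therefore
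requires $\Theta_d\ge z/\sqrt n+1/n$, which by \eqref{eq:tailup} has probability at
most $\epsilon$.

We now prove Theorem~\ref{thm:upper}. Fix $S\in\mathcal S_T$, extended to $t<0$ and
$t>T$ by its boundary values. Fix $\delta>0$, and set
\begin{align}
\tau=\frac\delta\Lambda,\qquad M=\lceil\ln^2n\rceil,\qquad v(t)=v_{r_+}e^{-t},
\qquad\omega_k=\frac2\delta\sin\frac{\pi k}{2M}.
\end{align}
A radius $r\in\mathcal I$ corresponds to the time $t\in[0,T]$ with $v(t)=v_r$. Let
$J$ be uniform on $[M\tau,2M\tau]$. It is a time-sharing variable, independent of
$\X$ and included in every representation. Window $w\ge0$ starts at
$t_w=-J+wM\tau$, and the last window is the first one with $t_w>T$. We condition on
$J$ until the averaging in Step D.

\textbf{Step A: Construct the layers.}
Let $x_1=\sqrt{n(1-v(t_0))}+y_1$, with $y_1\sim\mathcal N(0,n^{-4})$. Each window
adds $M$ coordinates $x_i=a_w+y_i$, where $a_w>0$ and
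$Ma_w^2=n(v(t_w)-v(t_{w+1}))$. Thus $a_w^2\sim n\tau v(t_w)$.

In window $w$, expand $y$ in the orthonormal basis
$\chi_0(i)=M^{-1/2}$ and $\chi_k(i)=\sqrt{2/M}\cos(\pi k(i-\frac12)/M)$, where
$1\le i\le M$ and $1\le k<M$. The $k$th coefficient is $B_{w,k}(v(t_w)S_{w,k})$.
Here the $B_{w,k}$ are independent standard Brownian motions, $S_{w,0}=n^{-4}$, and
$S_{w,k}=S(t_w,\omega_k)$ for $k\ge1$. Let $\Xi_w$ consist of the increments of
$B_{w',k}$ on $[v(t_w),v(t_{w'})S_{w',k}]$, for all $w'<w$ and all $k$ for which this
interval is nonempty. Given $\Xi_w$, the coefficients remain independent and
Gaussian. Those of an earlier window $w'$ have variances
\begin{align}\label{eq:water}
\min\{v(t_{w'})S_{w',k},\,v(t_w)\}.
\end{align}

There are $O(\Lambda)$ coordinates in all. We condition on $|y|^2\le cn$, with $c$
small enough that $n-|x|^2\ge cn$. The excluded event has probability
$e^{-\Omega(n)}$. Every integrand below either has polynomially bounded second moment
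or is $e^{o(n)}$ on the retained event. The conditioning therefore changes the
estimates by $e^{-\Omega(n)}$, and we compute with the Gaussian law. Couple $x$ with
$\X$ and a frame $(\be_i)$ as in Lemma~\ref{lem:frame}.

To reach the intermediate radii, we reveal each $\be_j$ with $j\ge2$ gradually. Put
$\mathbf f_{j,n}=\be_j$. For $l=n,\dots,1$, use fresh randomness to draw
$\mathbf f_{j,l-1}$ uniformly among the unit vectors that are orthogonal to
$\be_1,\dots,\be_{j-1}$ and have inner product $\sqrt{1-1/l}$ with
$\mathbf f_{j,l}$. The layers are the pairs $(j,l)$ with $0\le l<n$, in
lexicographic order. If $j$ lies in window $w$, layer $(j,l)$ consists of
$\be_1,\dots,\be_{j-1}$, $\mathbf f_{j,l}$, $\Xi_w$ and all earlier layers.

Given the listed items, the earlier layers are independent of $\X$. The joint law is
rotation invariant. Lemma~\ref{lem:frame} therefore applies to this layer, with frame
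$(\be_1,\dots,\be_{j-1},\mathbf f_{j,l})$ and coordinates
$(x_1,\dots,x_{j-1},\tilde x_l)$, where
$\tilde x_l=\sqrt n\ip{\X}{\mathbf f_{j,l}}$. Write
$\rho_l^2=n-\sum_{i<j}x_i^2-\tilde x_l^2$. With a fresh copy of $\Theta_{n-j}$ at
each step,
\begin{align}\label{eq:chain}
\tilde x_{l-1}=\sqrt{1-1/l}\;\tilde x_l+l^{-1/2}\rho_l\,\Theta_{n-j},\qquad
\rho_{l-1}^2\ge cn\,l^{-1}(1-\Theta_{n-j}^2).
\end{align}
The inequality holds because $\mathbf f_{j,l-1}$ has a component of squared length
$l^{-1}(1-\Theta_{n-j}^2)$ orthogonal to both $\X$ and $\mathbf f_{j,l}$. By
induction, $\tilde x_l=\alpha x_j+G$, where $\alpha=\sqrt{l/n}$ and, given
$(x,\Xi_w)$, $G$ is centered and sub-Gaussian with variance proxy $2$. From
\eqref{eq:chain} we also get $\E\ln^2\rho_l=O(\ln^2n)$ and
$h(\tilde x_l|x,\Xi_w)\ge-C\ln n$ for $l<n$.

\textbf{Step B: Compute the rate of a layer.}
Fix a layer and write $\rho=\rho_l$. In this appendix, let
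$v=\E\rho^2/(n-j)$ and $W=\rho^2/v-(n-j)$. Then $v\sim v(t_w)$ and $\E W=0$. Let
$v\Sigma$ be the covariance of $(x_1,\dots,x_{j-1})$ given $\Xi_w$. Its eigenvalues
satisfy $cn^{-4}\le\Sigma\le2$. Put $b=\tr\Sigma-j$, so that $b=O(\Lambda)$.

Expanding the squares gives $W=W_1+W_2$, where
\begin{align}
W_1=-\frac{2a_w}v(P+\alpha G),\qquad P=\sum_{i\in w,\,i<j}y_i+\alpha^2y_j .
\end{align}
The remainder $-vW_2$ consists of $\sum_{i<j}y_i^2+(\alpha y_j+G)^2$ minus its mean,
and of linear terms in $y_1$ and the earlier $\chi_0$ coefficients. These linear
terms have total variance $o(1)$. Given $\Xi_w$, the variable $W_1$ is centered and
sub-Gaussian with variance proxy
\begin{align}
s^2:=4a_w^2v^{-2}(\Var P+2).
\end{align}
The sum of the first $i$ entries of $y$ in window $w$ has variance
\begin{align}\label{eq:partial}
\frac{2v(t_w)}{M\delta^2}\sum_{k=1}^{M-1}\frac{S_{w,k}}{\omega_k^2}
\sin^2\frac{\pi ki}M+o(1).
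\end{align}
This is bounded because $S/\omega^2$ is bounded. Hence $s^2=O(n/\Lambda)$ and
$\E W^2=O(n/\Lambda)$. By Bernstein's inequality and sub-Gaussian tail bounds, outside
an event of probability $\epsilon^3$ both conditional copies satisfy
\begin{align}\label{eq:good}
|W_1|\le C\sqrt{nu/\Lambda},\qquad|W_2|\le C\sqrt{\Lambda u},\qquad
\frac1v\Bigl(\sum_{i<j}(x_i-x_i')^2+(\tilde x_l-\tilde x_l')^2\Bigr)
\le2\tr\Sigma+C\sqrt{\Lambda u}.
\end{align}
A Taylor expansion on this event and Cauchy--Schwarz off it give
$n\,\E\ln(1+W/(n-j))=O(1)$. So \eqref{eq:frameI} yields, for the layer $U$,
\begin{align}\label{eq:rate}
I(\X;U)\le-\frac n2\ln v-\frac12\ln\det\Sigma+O(\ln n).
\end{align}

\textbf{Step C: Compute the radius of a layer.}
Let $\lambda=\beta/(2\sqrt n)$ and $p=\lambda s^2/2+C_1\sqrt{\Lambda u}$, so that
$p=O(\Lambda)$. Define $r^*$ by
\begin{align}
n(1-\cos r^*)=v(n+z\sqrt n+b+p).
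\end{align}
On the event \eqref{eq:good}, formula \eqref{eq:frameD} shows that
$d_g(\X,\X')\ge r^*$ requires
\begin{align}
\frac{2\rho\rho'}v\,\Theta_{n-j}\ge2z\sqrt n+2p-W_1-W_1'-C\sqrt{\Lambda u}.
\end{align}
The right side is $(2+o(1))z\sqrt n$, and $\rho\rho'/v\le n+C\sqrt{nu/\Lambda}$.
Hence, with a constant $C_2$ that does not depend on $C_1$, a failure requires
\begin{align}
\sqrt{n-j-3}\;\Theta_{n-j}\ge z+\frac{2p-W_1-W_1'-C_2\sqrt{\Lambda u}}{2\sqrt n}.
\end{align}
Since $\Q$ is log-concave, $\Q(z+y)\le\epsilon e^{-\beta y}$ for all real $y$. Also
$\E e^{\lambda(W_1+W_1')}\le e^{\lambda^2s^2}$. By \eqref{eq:tailup}, the failure
probability is at most
\begin{align}
(1+C/n)\,\epsilon\exp\bigl(-\lambda(2C_1-C_2)\sqrt{\Lambda u}\bigr)+2\epsilon^3 .
\end{align}
With $C_1=C_2$, this is at most $\epsilon$ for large $d$. The layer is thus
$(r^*,\epsilon)$-reliable. Since
$R_0(r^*)=-\frac n2\ln v-\frac12(b+p)+o(\Lambda)$, \eqref{eq:rate} gives
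\begin{align}\label{eq:excess}
I(\X;U)-R_0(r^*)\le\frac12(\tr\Sigma-j-\ln\det\Sigma)
+\frac{\Lambda\delta}{2v(t_w)}(\Var P+2)+o(\Lambda).
\end{align}

\textbf{Step D: Serve every radius.}
Between consecutive layers, $nv$ changes by $O(1)$, $b$ by $O(M)$, and $p$ by
$o(\Lambda)$. Thus $R_0(r^*)$ changes by $o(\Lambda)$. The first layer has $r^*>r_+$,
and the last has $r^*<r_-$. Assign to each $r\in\mathcal I$ the first layer with
$r^*\le r$. These representations are nested and $(r,\epsilon)$-reliable, and
\eqref{eq:excess} holds with $R_0(r)$ in place of $R_0(r^*)$.

Let $t$ be the time corresponding to $r$. In the first term of \eqref{eq:excess}, the
coordinate $x_1$, the $\chi_0$ coefficients and the current window contribute
$O((M+\Lambda/M)\ln n)=o(\Lambda)$. By \eqref{eq:water}, the rest is
\begin{align}
\frac12\sum_{w'<w}\sum_{k=1}^{M-1}\varphi\bigl(S_{w',k}e^{t-t_{w'}}\bigr)+o(\Lambda).
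\end{align}

For the second term, we average over $J$. The assigned layer has
$\E\rho^2=nv(t)+O(\Lambda)$. If $i$ steps of its window are complete, it also has
$\E\rho^2=nv(t_w)-a_w^2(i+\alpha^2)+O(\Lambda)$. Since $M^2\tau\to0$ and
$\Lambda^2=o(n)$, this gives $i+\alpha^2=(t-t_w)/\tau+o(1)$. Modulo $M$, the position
$i+\alpha^2$ is therefore within $o(1)$ of a uniform variable. The variance of $P$ is
Lipschitz in this position and convex between integer positions. So its average is at
most the average of \eqref{eq:partial} over $i$, plus $o(1)$. In that average,
$2\sin^2$ becomes $1$.

The windows have spacing $M\delta/\Lambda$. After averaging over $J$, uniformly in
$r\in\mathcal I$,
\begin{align}
\frac{I(\X;U)-R_0(r)}\Lambda\le\frac1{2M\delta}\sum_{k=1}^{M-1}F_t(\omega_k)
+\frac\delta{v(T)}+o(1),
\end{align}
where $F_t(\omega)$ is the bracket in \eqref{eq:profile}. This function is jointly
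continuous for $\omega>0$, is $O(1+|\ln\omega|)$ near zero, and equals $\omega^{-2}$
for large $\omega$. As $d\to\infty$, the first term converges uniformly in $t$ to
\begin{align}
\frac1{2\pi}\int_0^{2/\delta}\frac{F_t(\omega)}{\sqrt{1-\delta^2\omega^2/4}}\,d\omega .
\end{align}
This converges uniformly to $L_S(t)$ as $\delta\to0$. Theorems~\ref{thm:coding}
and~\ref{thm:single} complete the proof.

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}
\textbf{Step A: Optimize for a fixed weight.}
We show that every continuous density $\nu$ satisfies
\begin{align}\label{eq:fixednu}
\inf_{S\in\mathcal S_T}\int_0^TL_S(t)\nu(t)\,dt=\mathcal K_T(\nu).
\end{align}
By Fubini's theorem, $\int L_S\nu$ is the expression \eqref{eq:Kmin} with
$x=S(t,\omega)$ in place of the infimum. This proves one inequality. For the other,
take a measurable nearly optimal $x(t,\omega)$ and a small $\eta>0$. Replace it by
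$\omega^2$ for $\omega\le\eta$, by $1$ for $\omega\ge1/\eta$, and by
$\max\{x,\eta^3\}$ in between. The cost increases by $O(\eta\ln(1/\eta))$. On the
middle rectangle, approximate it almost everywhere by continuous functions with values
in $[\eta^3,1]$ and the required boundary values. Dominated convergence gives
\eqref{eq:fixednu}. In particular, $\kappa^*:=\inf_S\max_tL_S(t)\ge\kappa(T)$.

\textbf{Step B: Exchange the minimum and the maximum.}
The class $\mathcal S_T$ is convex, and $L_S(t)$ is convex in $S$ and continuous in
$t$. The continuous functions that dominate some $L_S$ thus form a convex set. It is
disjoint from the open convex set of functions everywhere below $\kappa^*$. By the
Hahn--Banach theorem, some probability measure $\nu_0$ on $[0,T]$ has
$\int L_S\,d\nu_0\ge\kappa^*$ for all $S$.

Convolve $\nu_0$ with a continuous density supported in $[0,\eta]$, and call the
result $\nu$. For $S\in\mathcal S_{T+\eta}$ and $0\le y\le\eta$, we have
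$L_S(t+y)\ge L_{S(\cdot+y,\cdot)}(t)$, because $\varphi\ge0$. Hence
$\int L_S\nu\ge\kappa^*$, and \eqref{eq:fixednu} gives $\kappa(T+\eta)\ge\kappa^*$.

Finally, let $\theta>1$. The kernel in \eqref{eq:kappa} is nonincreasing in $s-t$. So
replacing a density $\nu$ on $[0,\theta T]$ by $\theta\nu(\theta t)$ shows that
$\kappa(\theta T)\le\sqrt\theta\,\kappa(T)$. Letting $\eta\to0$ gives
$\kappa^*\le\kappa(T)$.

\end{document}
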